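# Confidence sets for a density when an integral functional of its derivatives is known

Claude

*Autonomous unpublished manuscript*

We ask what is gained by knowing the value of a roughness $T(f)$ of order $k\ge1$ of a positive periodic density, such as $\int (f^{(k)})^2$ or the Fisher information. The integrand is assumed to be quadratic in $f^{(k)}$ with positive leading coefficient, and $T$ to control the $H^k$ norm. We construct a confidence set which has the prescribed level at every positive density with the given roughness, and which shrinks according to the unknown Hölder smoothness $s>k$. Its $\mathbb L^2$ diameter has order $n^{-s/(1+2s)}$ up to $s=4k+\frac12$, whereas a bound on $T(f)$ allows this only up to $s=2k$. It also gives bands whose width depends on $s$, and intervals of length $n^{-4(s-k)/(1+4s)}+n^{-1/2}$ for any given smooth integral functional at most quadratic in $f^{(k)}$. We find how these three rates change when $T(f)$ is known only approximately, and prove them optimal under non-degeneracy conditions. For $s>2k+\frac14$ and non-degenerate $f$, we obtain the exact information bounds for one-sided confidence limits.

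*Keywords:* adaptive confidence sets; Fisher information; projection methods; roughness; semi-parametric information bound

## 1. Introduction

Suppose that we observe an $n$-sample from a positive density $f$ on the circle. Laurent (1997), extending Bickel and Ritov (1988), estimated $T(f)=\int\phi(f,f',\dots,f^{(k)},\cdot)$, $k\ge1$, at the rate $n^{-4(s-k)/(1+4s)}+n^{-1/2}$ when $f$ has smoothness $s>k$. One motivation given there, following Gu (1994), is that a known value of $\int(f^{(k)})^2$ can serve as a constraint in the estimation of $f$. This suggests the converse question. If $T(f)$ is known, what can be asserted about $f$ that could not be asserted from an upper bound on $T(f)$?

At first sight the answer is nothing. A thin spike raises $T$ by any prescribed amount while changing the density as little as we please, so $\{T=\rho\}$ and $\{T\le\rho\}$ seem to be the same statistical model. We shall see that they behave very differently at smooth densities.

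The situation under a bound is well understood. An $\mathbb L^2$ confidence ball valid over a Sobolev ball of order $k$ can adapt its radius up to $s=2k$ and no further; see Juditsky and Lambert-Lacroix (2003), Cai and Low (2006), Robins and van der Vaart (2006) and Bull and Nickl (2013). Pointwise intervals and bands cannot adapt (Low 1997; Hoffmann and Nickl 2011). The usual remedies are self-similarity (Giné and Nickl 2010) and shape restrictions (Bellec 2021).

The closest earlier work is that of Wei and Wainwright (2020). In the Gaussian sequence model, they showed that the squared radius for testing a point of a Sobolev ellipsoid falls from $n^{-4k/(1+4k)}$ at the centre to $n^{-8k/(1+8k)}$ at certain points near the boundary. The usefulness of the exact norm of the solution is also familiar in deterministic inverse problems (Neubauer and Ramlau 2014). We do not know of any results on confidence sets given the value of a roughness.

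Our method is as follows. Laurent's estimator with cut-off $m$ underestimates $T(f)$ by a weighted form of the energy of $f^{(k)}$ at frequencies above $m$. When $T(f)$ is known, this bias can be observed. The data then bound a part of $f$ which they cannot estimate, and they also indicate which cut-off to use.

To describe the results, let $T$ be a roughness in the sense of Definition 1, known up to an error $\delta\in[0,1]$. For $s>k$ put

$$e_n=n^{-4(s-k)/(1+4s)}+n^{-1/2}+\delta. \tag{1.1}$$

One confidence set, built without knowledge of $s$, has the following properties at densities of smoothness $s$ which are bounded away from zero.

(i) Its $\mathbb L^2$ diameter is at most of order
$$r_{n,2}=n^{-s/(1+2s)}+n^{-2k/(1+4k)}e_n^{1/(2+8k)}.$$
For $\delta=0$ this is the rate of estimation if and only if $s\le4k+\frac12$.

(ii) Its diameter in supremum norm is at most of order
$$r_{n,\infty}=(\log n/n)^{(2k-1)/(4k)}e_n^{1/(4k)}.$$

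(iii) It determines a given second functional $U(f)$, at most quadratic in $f^{(k)}$, to within $O(e_n)$.

Under non-degeneracy conditions, none of these rates can be improved. When $\delta=0$ and $s>2k+\frac14$, we also find the best asymptotic variances of lower and upper confidence limits for $U(f)$. In general they differ from each other and from the usual semi-parametric bound.

Section 2 contains the construction and Section 3 the results. The theorems are proved in Section 4. Two lemmas and the information bound are proved in the Appendix.

## 2. Construction of the confidence set

Let $S=[-\pi,\pi]$ with its endpoints identified, and let $\|\cdot\|$ be the norm of $\mathbb L^2(S)$. Fix $k\ge1$. We denote by $\mathcal G$ the set of everywhere positive densities in the Sobolev space $H^k(S)$, and write $Jg=(g,\dots,g^{(k-1)})$.

**Definition 1.** The class $\mathcal Q_k$ consists of the functionals $V(g)=\int\phi(Jg,g^{(k)},\cdot)$ on $\mathcal G$ with
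$$\phi(u,p,x)=A(u,x)p^2+B_1(u,x)p+B_0(u,x),$$
where $A,B_1,B_0$ are $C^\infty$ on $]0,\infty[\times\mathbb R^{k-1}\times S$. We call $T\in\mathcal Q_k$ a *roughness* if $A>0$ and each set $\{g\in\mathcal G:T(g)\le M\}$ is bounded in $H^k$.

Every smooth integral functional of order less than $k$ belongs to $\mathcal Q_k$. The usual penalties
$$T(g)=\int\big((G\circ g)^{(k)}\big)^2,\qquad G(y)=y,\quad 2\sqrt y\quad\text{or}\quad\log y, \tag{2.1}$$
are roughnesses. Indeed, $G\circ g$ takes the value $G(1/2\pi)$, so a bound on $T(g)$ bounds it in the Banach algebra $H^k$, and $G^{-1}$ is an entire function.

We set $A_V[g]=A(Jg,\cdot)$. For $g\in\mathcal G\cap C^{2k}$ we also set
$$\psi_V[g]=\sum_{j=0}^k(-1)^j\big(\phi_j'(Jg,g^{(k)},\cdot)\big)^{(j)},\qquad C(g,V)=\operatorname{var}_g\psi_V[g](X_1),$$
where $\phi'_j$ is the partial derivative in the argument $g^{(j)}$. Thus $C(g,V)$ is the information bound of Laurent (1997).

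From now on we fix a roughness $T$, a functional $U\in\mathcal Q_k$, a real $\rho$ and $\alpha\in]0,1[$. For $\delta\in[0,1]$, which may depend on $n$, the model is
$$\mathcal M=\{g\in\mathcal G:|T(g)-\rho|\le\delta\}.$$
A random set $\mathcal C$ is *honest* if $P_g(g\in\mathcal C)\ge1-\alpha$ for every $g\in\mathcal M$.

**Definition 2.** $F_{s,R}$ is the set of densities on $S$ with $f\ge1/R$ and $\|f\|_{C^s}\le R$. Here $\|\cdot\|_{C^s}$ is the Hölder norm, with $f^{(s-1)}$ Lipschitz when $s$ is an integer.

The letters $c,C$ denote positive constants independent of $n$, of $\delta$, of the cut-off and of the densities $f,g$. We write $a\asymp b$ if $c\le a/b\le C$.

Let $S_m$ be the projection on trigonometric polynomials of degree at most $m$, with kernel $D_m(x-y)$. Put
$$\tau_m(g)=\|g^{(k)}-S_mg^{(k)}\|^2,\qquad \epsilon(m)=m^{2k+1/2}/n.$$
For $f\in F_{s,R}$ with $s>k$, Lorentz's inequality (Laurent 1997, Lemma 2) gives
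$$\tau_m(f)\le Cm^{-2(s-k)},\qquad \|f\|_{H^{s-1/4}}\le C. \tag{2.2}$$
For $g\in\mathcal G$ and $j<k$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\|(g-S_mg)^{(j)}\|^2\le m^{2j-2k}\tau_m(g),\qquad\|(g-S_mg)^{(j)}\|_\infty^2\le Cm^{2j-2k+1}\tau_m(g). \tag{2.3}$$

Let $n\ge8$ and split the sample into two parts of sizes $n_1$ and $n_2$. We take $n_1=\lceil n/2\rceil$, except in Section 4.3, where $n_1=\lceil n/\log n\rceil$. Let $\hat f_m(x)$ be the mean of $D_m(x-X_l)$ over the first part. In both cases there is a constant $c_0$ such that, for each $g\in\mathcal M$,
$$\|\hat f_m-S_mg\|_\infty\le c_0(m\log n/n_1)^{1/2}\quad\text{for all }1\le m\le\sqrt n \tag{2.4}$$
with $P_g$-probability at least $1-\alpha/n$ (see the Appendix).

When $n_1=\lceil n/2\rceil$, we also compute from the first part an estimator $\check f$ such that
$$\sup_{f\in F_{s,R}}E_f\|\check f-f\|^2=O(n^{-2s/(1+2s)})\quad\text{for all }s>k\text{ and }R.$$
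The penalized trigonometric projection estimator of Birgé and Massart (1997) has this property.

Sums over $l$ now refer to the second part. We write $E_g'$ and $\operatorname{var}_g'$ for moments computed with the first part held fixed and the second drawn from $g$. For a smooth symmetric kernel $K$ and a function $f_1$, let
$$\hat Q(K,f_1)=\frac1{n_2(n_2-1)}\sum_{l\ne l'}K(X_l,X_{l'})-\frac2{n_2}\sum_l Kf_1(X_l)+\langle f_1,Kf_1\rangle.$$
The densities of $\mathcal M$ are uniformly bounded. Hence, for $g\in\mathcal M$ and $v=g-f_1$, Hoeffding's decomposition gives
$$E_g'\hat Q=\langle v,Kv\rangle,\qquad \operatorname{var}_g'\hat Q\le C\big(\|Kv\|^2/n+\|K\|_{HS}^2/n^2\big), \tag{2.5}$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

Let $V\in\mathcal Q_k$. If $\hat f_m>0$, put $\psi=\psi_V[\hat f_m]$, let $a$ be multiplication by $A_V[\hat f_m]$, and define
$$K_V=(-1)^k\partial^k(aS_m+S_ma-S_maS_m)\partial^k,$$
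$$\hat V_m=V(\hat f_m)+\frac1{n_2}\sum_l\psi(X_l)-\int\psi\hat f_m+\hat Q(K_V,\hat f_m).$$
Otherwise put $\hat V_m=0$. This is Laurent's estimator, with only the leading quadratic term retained and with the same cut-off in both parts of the sample. We also use the risk estimator $\hat\Delta_m=\hat Q(S_m,\check f)$ of Robins and van der Vaart (2006).

We say that $g$ *fits at $m$ with tolerance $\kappa$* if
$$\|\hat f_m-S_mg\|^2\le\kappa m/n, \tag{2.6}$$
$$(Z-E_g'Z)^2\le\kappa\operatorname{var}_g'Z\quad\text{for }Z=\hat T_m,\ \hat U_m,\ \hat\Delta_m. \tag{2.7}$$
For $n_1=\lceil n/2\rceil$, the left-hand side of (2.6) has $P_g$-expectation at most $(2m+1)/(2\pi n_1)\le m/n$. By Markov's inequality, the true density therefore fails to fit with probability at most $4/\kappa$.

Let $m_0$ be the least power of 2 with $\epsilon(m_0)\ge n^{-1/2}+\delta$, and let $\mathcal D=\{2^jm_0:j\ge0\}$. Each candidate density is given its own cut-off,
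$$m(g)=\min\{m\in\mathcal D:\tau_m(g)\le\epsilon(m)\}.$$
Put $\omega(m,m')=(1+|\log_2(m/m')|)^2$.

**Definition 3.** $\mathcal C_n$ is the set of $g\in\mathcal M$ which satisfy (2.4) and fit at every $m\in\mathcal D$ with tolerance $24\,\omega(m,m(g))/\alpha$.

Combining a goodness-of-fit region with a roughness goes back at least to Donoho (1988); see also Davies *et al.* (2009). Centring the tolerances at $m(g)$ is what avoids a logarithmic loss here.

## 3. Inference given the roughness

### 3.1. MAIN RESULTS

**Theorem 1.** *The set $\mathcal C_n$ is honest for every $n\ge8$. Let $s>k$, $R>0$ and $\beta\in]0,1[$. There are $C$ and $n_0$ such that the following holds for $n\ge n_0$, $\delta\in[0,1]$ and $f\in F_{s,R}\cap\mathcal M$. With $P_f$-probability at least $1-\beta$, every $g\in\mathcal C_n$ satisfies*
$$\|g-f\|\le Cr_{n,2},\qquad\|g-f\|_\infty\le Cr_{n,\infty},\qquad|U(g)-U(f)|\le Ce_n.$$

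The converse involves the function $\Lambda[g]=A_U[g]/A_T[g]$ on $S$.

**Theorem 2.** *Let $\alpha<\frac12$, $s>k$ and $\beta>0$. Assume that some $f_0\in C^\infty\cap F_{s,R/2}$ has $T(f_0)=\rho$ and $C(f_0,T)>0$. Let $(d,r_n)$ be one of the following pairs:*

(i) *$d(g,g')=\|g-g'\|$ and $r_n=r_{n,2}$;*

(ii) *$d(g,g')=\|g-g'\|_\infty$ and $r_n=r_{n,\infty}$;*

(iii) *$d(g,g')=|U(g)-U(g')|$ and $r_n=e_n$, provided that $\Lambda[f_0]$ is not constant.*

*There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $\delta\in[0,1]$, every honest set $\mathcal C$ satisfies*
$$\sup_{f\in F_{s,R}\cap\mathcal M}P_f(\operatorname{diam}_d\mathcal C\ge cr_n)\ge1-2\alpha-\beta.$$

**Comments**

(1) For the penalties (2.1), $\psi_T[f]=2(-1)^kG'(f)(G\circ f)^{(2k)}$. The last factor has integral zero, so $\psi_T[f]$ is constant only if it vanishes. Thus $C(f_0,T)>0$ means only that $f_0$ is not uniform.

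(2) We have $r_{n,2}\asymp n^{-s'/(1+2s')}$, where $s'=\min(s,2k)$ if $\delta=1$ and $s'=\min(s,4k+\frac12)$ if $\delta=0$. For $\mathbb L^2$ balls, the exact value of $T(f)$ therefore gives the same limit of adaptation as a prior bound on the smoothness of order $2k+\frac14$. This is the threshold for estimating $T(f)$ at the rate $n^{-1/2}$.

(3) For $\delta=0$ the squared diameter saturates at $n^{-(1+8k)/(2+8k)}$. The proof shows that this lower bound holds at $f_0$ itself. For large $s$, the exponent of Wei and Wainwright (2020) corresponds to $\delta\asymp r_{n,2}$, and smaller $\delta$ improves on it.

(4) Some sign condition on $A$ is needed. If $g$ is smooth and $A_T[g]$ takes both signs, (4.6) below shows that $T$ takes every real value in every uniform neighbourhood of $g$.

(5) We make no claim about the cost of computing $\mathcal C_n$.

### 3.2. ONE-SIDED LIMITS

Let $\delta=0$. The usual tangent space calculation gives $\min_{\lambda\in\mathbb R}C(f,U-\lambda T)$ as the information bound for $U(f)$ under the constraint $T(f)=\rho$. Honesty restricts the multiplier $\lambda$. Put
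$$\lambda_-=\min_S\Lambda[f],\qquad\sigma_-^2=\min_{\lambda\le\lambda_-}C(f,U-\lambda T).$$
A lower limit $L_n$ is honest if $P_g(L_n\le U(g))\ge1-\alpha$ for all $g\in\mathcal M$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Let $\delta=0$. Consider the densities $f\in\mathcal M$ which belong to some $F_{s,R}$ with $s>2k+\frac14$ and satisfy $C(f,T)>0$ and $\sigma_->0$.*

(i) *At each such $f$, every sequence of honest lower limits satisfies*
$$\limsup_{n\to\infty}P_f\big(\sqrt n(U(f)-L_n)\le t\big)\le\Phi(t/\sigma_--z_\alpha)\quad\text{for all }t>0.$$

(ii) *There is one sequence of honest lower limits for which this probability converges to the right-hand side, at each such $f$ and for all $t>0$.*

**Comment.** Replacing $U$ by $-U$ gives the bound for upper limits, in which the minimum is over $\lambda\ge\max_S\Lambda[f]$. If $\Lambda[f]$ is not constant, the two ranges of $\lambda$ are disjoint, and the usual bound cannot be attained on both sides. One-sided bounds over tangent cones were studied by Rieder (2014). Here the cone and the coefficient $\lambda_-$ come from perturbations which change $U$ but have no effect on the limiting experiment.

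### 3.3. KNOWN FISHER INFORMATION

Take $T(f)=\int f'^2/f$, $\rho>0$ and $U(f)=\int f'^2$. Then $k=1$ and $\Lambda[f]=f$. With $\bar s=\min(s,\frac94)$ and $R$ large, the optimal rates are as follows.

| | $\delta=1$ | $\delta=0$ |
|---|---|---|
| Range of adaptation in $\mathbb L^2$ | $1<s\le2$ | $1<s\le\frac92$ |
| Width of a band | $(\log n/n)^{1/4}$ | $(\log n/n)^{1/4}n^{-(\bar s-1)/(1+4\bar s)}$ |
| Length of an interval for $U(f)$ | $1$ | $n^{-4(\bar s-1)/(1+4\bar s)}$ |

The one-sided bounds are the minima of $\operatorname{var}_f\{-2f''+\lambda(2f''/f-f'^2/f^2)\}$ over $\lambda\le\min f$ and over $\lambda\ge\max f$.

## 4. Proofs

We shall use two lemmas.

**Lemma 1.** *Let $V\in\mathcal Q_k$, $f_1\in\mathcal G\cap C^{2k}$ and $g\in\mathcal G$. Suppose that $Jf_1$ and $Jg$ take their values in a compact convex set $\mathcal K\subset]0,\infty[\times\mathbb R^{k-1}$. Put $v=g-f_1$, $w=|Jv|$, $p=v^{(k)}$ and $p_1=f_1^{(k)}$. Then*
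$$V(g)=V(f_1)+\int\psi_V[f_1]v+\int A_V[f_1]p^2+\Gamma,$$
$$|\Gamma|\le C_{\mathcal K}\int\{(1+p_1^2)w^2+(1+|p_1|)w|p|+wp^2\}.$$

The main term of the bias of $\hat V_m$ is $-W_m(V,g)$, where
$$W_m(V,g)=\int A_V[\hat f_m](g^{(k)}-S_mg^{(k)})^2.$$

**Lemma 2.** *Let $s>k$, $f\in F_{s,R}\cap\mathcal M$, $g\in\mathcal M$ and $\kappa\ge1$. Suppose that $f$ and $g$ both satisfy (2.4) and (2.6), that $m^k\log n\le\sqrt n$, and that $m$ exceeds a sufficiently large constant. Then $\hat f_m>0$, $\|g-f\|_\infty\le Cm^{-1/2}$ and $A_T[\hat f_m]\ge c$. For $V=T$ and $V=U$ we have $|A_V[\hat f_m]|\le C$ and*
$$|E_g'\hat V_m-V(g)+W_m(V,g)|\le C\{\kappa\epsilon(m)+m^{-1/2}(\tau_m(f)+\tau_m(g))\},$$
$$\operatorname{var}_g'\hat Q(K_V,\hat f_m)\le C\{\kappa\epsilon(m)^2+m^{-1/2}\epsilon(m)\tau_m(g)\},$$
$$\|\psi_V[\hat f_m]\|^2/n\le C\{\kappa\epsilon(m)^2+\|S_mf\|_{H^{2k}}^2/n\}.$$
*The constants do not depend on $\kappa$.*

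### 4.1. PROOF OF THEOREM 1

For $m'\in\mathcal D$ we have $\sum_{m\in\mathcal D}1/\omega(m,m')<3$. Hence $P_g(g\notin\mathcal C_n)\le\alpha/2+\alpha/n\le\alpha$.

Now let $f\in F_{s,R}\cap\mathcal M$, and let $\bar m$ be the least element of $\mathcal D$ with $\bar m\ge n^{2/(1+4s)}$. By the definitions and (2.2),
$$n^{1/(1+4k)}\le m_0\le\bar m\le Cn^{2/(1+4k)},\qquad\epsilon(\bar m)\asymp e_n,\qquad\tau_{\bar m}(f)\le Ce_n.$$
In particular, for large $n$, every $m\in\mathcal D$ with $m\le\bar m$ is admissible in Lemma 2. We claim that for these $m$,
$$\omega(m,\bar m)\{\epsilon(m)+n^{-1/2}\|S_mf\|_{H^{2k}}\}\le Ce_n. \tag{4.1}$$
The term in $\epsilon(m)$ is controlled because $\epsilon$ grows geometrically along $\mathcal D$. If $s\ge2k+\frac14$, then $m=\bar m=m_0$ and $\|f\|_{H^{2k}}\le C$, which proves the claim. Otherwise put $\gamma=2k+\frac14-s>0$. Then (2.2) gives $\|S_mf\|_{H^{2k}}\le Cm^\gamma$. This bound also grows geometrically, and $n^{-1/2}\bar m^\gamma\le\epsilon(\bar m)$. So (4.1) holds.

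Consider the event on which $f$ satisfies (2.4), $f$ fits at each $m\in\mathcal D$ with tolerance $24\,\omega(m,\bar m)/\beta$, and $\|\check f-f\|\le Cn^{-s/(1+2s)}$. It has probability at least $1-\beta$ for large $C$ and $n$. We work on this event and take any $g\in\mathcal C_n$.

*The high frequencies of $g$.* Put $m=\min(m(g),\bar m)$ and $\omega_g=\omega(m,m(g))$. Both $f$ and $g$ fit at $m$ with tolerance $\kappa=C\omega(m,\bar m)\omega_g$. Let $V$ be $T$ or $U$. By (2.7), the last two bounds of Lemma 2 and the inequality $\sqrt{xy}\le x+y$,
$$|\hat V_m-E_g'\hat V_m|\le C\kappa\{\epsilon(m)+n^{-1/2}\|S_mf\|_{H^{2k}}\}+Cm^{-1/2}\tau_m(g).$$
The same holds with $f$ in place of $g$. We add the bias bounds, eliminate $\hat V_m$ and use (4.1). This gives
$$|V(g)-V(f)-W_m(V,g)+W_m(V,f)|\le C\omega_ge_n+Cm^{-1/2}(\tau_m(f)+\tau_m(g)). \tag{4.2}$$

Take $V=T$. We have $|T(g)-T(f)|\le2e_n$ and $W_m(T,\cdot)\asymp\tau_m(\cdot)$. Moreover, one of $\tau_m(f)$ and $\tau_m(g)$ is at most $Ce_n$: the former if $m=\bar m$, the latter if $m=m(g)$. Since $m\ge n^{1/(1+4k)}$, the last term of (4.2) can be absorbed for large $n$. Thus
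$$\tau_m(f)+\tau_m(g)\le C\omega_ge_n. \tag{4.3}$$

If $m(g)\le\bar m$, then $\omega_g=1$. Otherwise $m(g)=2^j\bar m$ with $j\ge1$, and the minimality of $m(g)$ gives
$$2^{(j-1)(2k+1/2)}\epsilon(\bar m)<\tau_{m(g)/2}(g)\le\tau_{\bar m}(g)\le C(1+j)^2\epsilon(\bar m).$$
So $j$ is bounded. In both cases,
$$\omega_g\le C,\qquad m(g)\le C\bar m,\qquad\tau_{\bar m}(g)\le Ce_n. \tag{4.4}$$

*The functional $U$.* Taking $V=U$ in (4.2) and using (4.3) and (4.4), we obtain $|U(g)-U(f)|\le Ce_n$.

*The supremum norm.* Let $m'=\lceil(ne_n/\log n)^{1/(2k)}\rceil$. Since $ne_n\asymp\bar m^{2k+1/2}$ and $e_n\le3$, we have $\bar m\le m'\le\sqrt n$ for large $n$. By (2.3), (2.4) and (4.4),
$$\|g-f\|_\infty\le C(m'\log n/n)^{1/2}+C(m')^{1/2-k}e_n^{1/2}\le Cr_{n,\infty}.$$

*The $\mathbb L^2$ norm.* Both densities fit at $\bar m$ with tolerance $\kappa'=C\omega(\bar m,m(g))$. Put $d_g=\|S_{\bar m}(g-\check f)\|$. By (2.5) and (2.7),
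$$|\hat\Delta_{\bar m}-d_g^2|\le C\sqrt{\kappa'}\big(d_g/\sqrt n+\sqrt{\bar m}/n\big)\le\tfrac12d_g^2+C\kappa'\sqrt{\bar m}/n.$$
The same holds for $f$, so $d_g^2\le3d_f^2+C\kappa'\sqrt{\bar m}/n$. By (2.3) and (4.4), the frequencies above $\bar m$ contribute at most $C\bar m^{-2k}e_n\le C\sqrt{\bar m}/n$ to $\|g-f\|^2$. Therefore
$$\|g-f\|^2\le Cn^{-2s/(1+2s)}+C\kappa'\sqrt{\bar m}/n. \tag{4.5}$$
If $\bar m=m_0$, then $\kappa'\le C$ by (4.4), and $\sqrt{\bar m}/n\asymp n^{-4k/(1+4k)}e_n^{1/(1+4k)}$. If $\bar m>m_0$, then $\bar m\le2n^{2/(1+4s)}$ and $\kappa'\le C\log^2n$, so the last term of (4.5) is negligible beside the first. In both cases $\|g-f\|\le Cr_{n,2}$. ∎

### 4.2. PROOF OF THEOREM 2

We use mixtures of bumps, as in Bickel and Ritov (1988) and Birgé and Massart (1995). They have to be placed exactly on the level set of $T$.

*Bumps.* Fix an integer $\ell\ge s+k$. Let $b$ be the $\ell$th derivative of a smooth function with compact support in $]0,1[$, normalized by $\int(b^{(k)})^2=1$. Put $b_{x,h}=h^{k-1/2}b((\cdot-x)/h)$. This function has integral zero, and
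$$\|b_{x,h}^{(k)}\|=1,\quad\|b_{x,h}\|\asymp h^k,\quad\|b_{x,h}\|_\infty\asymp h^{k-1/2},\quad\|Jb_{x,h}\|\le Ch,\quad\|Jb_{x,h}\|_\infty\le C\sqrt h.$$
For $f_1\in\mathcal G\cap C^{2k}$, bounded $y$ and $h\to0$, Lemma 1 gives
$$V(f_1+yb_{x,h})-V(f_1)=y\int\psi_V[f_1]b_{x,h}+y^2\{A_V[f_1](x)+O(\sqrt h)\}. \tag{4.6}$$
The integral tends to zero. Given $\eta>0$ and $x\in S$, the intermediate value theorem therefore provides densities $g_h\in\mathcal G$ such that, as $h\to0$,
$$T(g_h)=T(f_1)+\eta,\qquad\|g_h-f_1\|_\infty\to0,\qquad U(g_h)\to U(f_1)+\eta\Lambda[f_1](x). \tag{4.7}$$
We call these *spikes* at $x$. For fixed $n$, the law of a sample from $g_h$ converges in total variation to that of a sample from $f_1$.

Since $C(f_0,T)>0$, there is a smooth $\zeta$ with $\int\zeta=0$ and $\int\psi_T[f_0]\zeta=-1$. For small $\eta\ge0$ we can thus find $f_\eta=f_0+c_\eta\zeta$ with $0\le c_\eta\le2\eta$ and $T(f_\eta)=\rho-\eta$. For $f_1=f_\eta$, (4.6) is uniform in $\eta$ and $x$, and $\ell$ integrations by parts show that the integral is $O(h^{\ell+k+1/2})$. For small $h$ and $h^{\ell+1}\le|y|\le1$, the increment of $T$ then lies between $cy^2$ and $Cy^2$.

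Take $h=2\pi/N$ and $b_j=b_{jh,h}$ for $1\le j\le N$. These bumps have disjoint supports, so their effects on $T$ add. Suppose that $N$ is large and that $\eta\ge h^{2\ell}$ is small. The intermediate value theorem gives two families on which $T=\rho$.

(a) There are $y_j^-<0<y_j^+$ with $|y_j^\pm|\asymp(\eta/N)^{1/2}$ such that adding $y_j^\pm b_j$ to $f_\eta$ raises $T$ by exactly $\eta/N$. The first family consists of the $2^N$ densities $f_\eta+\sum_jy_j^\pm b_j$. Each perturbation has $\mathbb L^2$ norm $\asymp\sqrt\eta N^{-k}$ and $C^s$ norm at most $C\sqrt\eta N^{s-k}$. Let $\nu_a$ be the prior which makes the coefficients independent with mean zero.

(b) There are $y_j\asymp\sqrt\eta$ such that $T(f_\eta+y_jb_j)=\rho$. Each perturbation has supremum norm $\asymp\sqrt\eta N^{1/2-k}$. Let $\nu_b$ be the uniform prior on these $N$ densities.

*Distances between the mixtures.* Write $P_\nu$ for the law of the sample under a prior $\nu$. If $f_\eta+v$ and $f_\eta+\tilde v$ are independent draws from $\nu$, then
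$$1+\chi^2(P_\nu,P_{f_\eta})=E\Big(1+\int v\tilde v/f_\eta\Big)^n\le E\exp\Big(n\int v\tilde v/f_\eta\Big).$$
Under $\nu_a$, the exponent is a sum of $N$ independent centred variables bounded by $Cn\eta N^{-2k-1}$, and Hoeffding's lemma applies. Under $\nu_b$, it vanishes unless the two locations coincide. Hence
$$\chi^2(P_{\nu_a},P_{f_\eta})\le e^{Cn^2\eta^2N^{-4k-1}}-1,\qquad\chi^2(P_{\nu_b},P_{f_\eta})\le N^{-1}e^{Cn\eta N^{-2k}}.$$

Let $\eta=\theta e_n$, where $\theta\le\frac13$ is a small constant. The constants above do not depend on $\theta$. Take
$$N=\lceil(ne_n)^{2/(1+4k)}\rceil\ \text{ in (a)},\qquad N=\lceil(ne_n/\log n)^{1/(2k)}\rceil\ \text{ in (b)}.$$
For large $n$ both are at least $n^{1/(5k)}$, so $\eta\ge h^{2\ell}$. The two divergences are at most $e^{C\theta^2}-1$ and $n^{C\theta-1/(5k)}$. For small $\theta$ and large $n$, both mixtures are within $\beta/4$ of $P_{f_\eta}$ in total variation.

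Some prior $\mu$ on $F_{s,R}\cap\mathcal M$ has the same property when $\theta$ is small. Its choice depends on the largest term of (1.1).

- If it is $\delta$, then $\eta\le\delta$, and we take the point mass at $f_\eta$.
- If it is $n^{-1/2}$, we take the point mass at $f_0$. Its divergence is at most $e^{Cn\eta^2}-1\le e^{9C\theta^2}-1$.
- If it is the first term, we take $\nu_a$. It is carried by $F_{s,R}$, because then $\sqrt\eta N^{s-k}\le C\sqrt\theta$.

*Conclusion.* Let $\nu_1,\nu_2$ be finitely supported priors on $\mathcal M$ whose mixtures are within $\beta/4$ of $P_{f_\eta}$. An honest set meets the support of $\nu_i$ with $P_{\nu_i}$-probability at least $1-\alpha$. It therefore meets both supports with $P_\mu$-probability at least $1-2\alpha-\beta$.

For (iii), take the point masses at two thin spikes on $f_\eta$, placed at points where $\Lambda[f_0]$ has different values. By (4.7), the values of $U$ differ by at least $c\eta$ when $\theta$ is small. For (ii), take $\nu_b$ and a thin spike. The supports are at distance at least $c\sqrt\theta\,r_{n,\infty}$. For (i), $\nu_a$ and a thin spike give the second term of $r_{n,2}$.

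It remains to obtain the term $n^{-s/(1+2s)}$. Use family (a) with $N=\lceil n^{1/(1+2s)}\rceil$ and $\eta=\theta N^{-2(s-k)}$. For small $\theta$ and large $n$ it lies in $F_{s,R}\cap\mathcal M$. By the Varshamov–Gilbert bound, it contains at least $2^{N/8}$ densities at mutual $\mathbb L^2$ distances at least $c\sqrt\theta N^{-s}$. The Kullback divergences of their sample laws from $P_{f_\eta}$ are at most $C\theta N$.

By Fano's inequality (see Tsybakov 2009, Chapter 2), no rule identifies the true one with average probability above $(C\theta N+\log2)/\log2^{N/8}$. This is less than $\beta$ for small $\theta$ and large $n$. A set which contains the true density and has diameter less than $c\sqrt\theta N^{-s}$ does identify it. At one of these densities, the diameter is therefore at least $c\sqrt\theta N^{-s}$ with probability at least $1-\alpha-\beta$. ∎

### 4.3. PROOF OF THEOREM 3

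Part (i) is proved in the Appendix. For $g\in\mathcal G\cap C^{2k}$ put
$$\lambda_0[g]=\operatorname{cov}_g(\psi_U[g],\psi_T[g])/C(g,T),$$
with the value 0 if the denominator vanishes. The minimum defining $\sigma_-^2$ is attained at $\lambda_*=\min(\lambda_0[f],\lambda_-)$.

Take $n_1=\lceil n/\log n\rceil$ and $m=\lceil n^{1/(1+4k)}/\log n\rceil$. If $\hat f_m>0$, let
$$\hat\lambda=\min\{\lambda_0[\hat f_m],\ \min_S\Lambda[\hat f_m]-1/\log n\},$$
and otherwise let $\hat\lambda=0$. Put $V=U-\hat\lambda T$ and $\hat V_m=\hat U_m-\hat\lambda\hat T_m$. Let $q(g)$ be the $(1-\alpha+\alpha/n)$-quantile of $\hat V_m-E_g'\hat V_m$ when the first part of the sample is fixed and the second is drawn from $g$. Define
$$L_n=\inf\{U(g):g\in\mathcal M\text{ satisfies (2.4) and }\hat V_m-E_g'\hat V_m\le q(g)\},$$
with $\inf\emptyset=+\infty$. This infimum over the sections of a Borel set is universally measurable. It is honest, because the true density satisfies both conditions with probability at least $1-\alpha$.

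Let $f$ be as in the theorem. We work on the event that $f$ satisfies (2.4), whose probability tends to one. All limits below are uniform on this event and over the $g\in\mathcal M$ which satisfy (2.4).

Bernstein's inequality for trigonometric polynomials gives
$$\|(\hat f_m-S_mf)^{(j)}\|_\infty\le Cm^{2k+1/2}n^{-1/2}\log n\to0\quad\text{for }j\le2k.$$
Since $f^{(2k)}$ is Hölder continuous, $(S_mf)^{(j)}\to f^{(j)}$ uniformly for these $j$. Hence $\hat\lambda\to\lambda_*$, and $\psi_V[\hat f_m]\to\psi_{U-\lambda_*T}[f]$ uniformly.

Condition (2.4) implies (2.6) with $\kappa=C\log^2n$. Lemma 2 thus applies, and its bounds extend to $V$ by linearity. Since $k\ge1$ and $s>2k+\frac14$,
$$\kappa\epsilon(m)=o(n^{-1/2}),\qquad\tau_m(f)=o(n^{-1/2}).$$

We have $\|g-f\|_\infty\to0$ and $n_2/n\to1$. By the Berry–Esseen theorem, $\sqrt n$ times the centred mean of the $\psi_V[\hat f_m](X_l)$ is conditionally asymptotically $N(0,\sigma_-^2)$, uniformly in $g$. By Chebyshev's inequality, outside an event of conditional probability $\log^{-2}n$ the centred term $\hat Q$ has modulus at most
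$$\log n\,(\operatorname{var}_g'\hat Q)^{1/2}\le o(n^{-1/2})+Cm^{-1/2}\tau_m(g)\log n.$$
It follows that
$$q(g)\le(z_\alpha\sigma_-+o(1))n^{-1/2}+Cm^{-1/2}\tau_m(g)\log n. \tag{4.8}$$
For $g=f$, the same estimates and the bias bound show that $\sqrt n(\hat V_m-V(f))\to N(0,\sigma_-^2)$ under $P_f$.

The choice of $\hat\lambda$ ensures that $W_m(V,g)\ge c\,\tau_m(g)/\log n$. For large $n$ this dominates the terms in $\tau_m(g)$ in (4.8) and in the bias bound. Every $g$ in the set defining $L_n$ therefore satisfies
$$V(g)\ge\hat V_m-(z_\alpha\sigma_-+o(1))n^{-1/2}.$$
Since $T(g)=T(f)$, we have $U(g)-U(f)=V(g)-V(f)$. Thus
$$\sqrt n(U(f)-L_n)\le z_\alpha\sigma_--\sqrt n(\hat V_m-V(f))+o(1).$$
The lower limit of the probability in the theorem is then at least $\Phi(t/\sigma_--z_\alpha)$. Together with (i), this proves (ii). ∎

## Appendix

### Proof of (2.4)

The supremum norm of a trigonometric polynomial of degree $m$ is at most twice its maximum modulus over $8m$ equidistant points. The variables $D_m(x-X_l)$ are bounded by $m$ and have variance at most $m\|g\|_\infty\le Cm$. Moreover, $m\log n\le Cn_1$ for $m\le\sqrt n$. By Bernstein's exponential inequality, a deviation of $\frac12c_0(m\log n/n_1)^{1/2}$ at one point has probability at most $2n^{-cc_0}$ when $c_0\ge1$. There are at most $8n$ pairs $(m,x)$, so it is enough to take $c_0$ large. ∎

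### Proof of Lemma 1

Omitting the argument $x$, we have exactly
$$\phi(Jg,p_1+p)=\phi(Jg,p_1)+\phi_k'(Jg,p_1)p+A(Jg)p^2.$$
Expand the first term to first order about $Jf_1$, and replace $Jg$ by $Jf_1$ in the other two. The three errors are bounded by constant multiples of $(1+p_1^2)w^2$, $(1+|p_1|)w|p|$ and $wp^2$. Integration by parts turns the linear terms into $\int\psi_V[f_1]v$. ∎

### Proof of Lemma 2

Put $v=g-\hat f_m$, $w=|Jv|$, $p=v^{(k)}$ and $\Theta_g=\kappa\sqrt m\,\epsilon(m)+\tau_m(g)$. We split $v$ at frequency $m$. By (2.3) and (2.6),
$$\|p\|^2\le\Theta_g,\qquad\|w\|^2\le C\Theta_g/m^2.$$
By (2.3), (2.4) and Bernstein's inequality for trigonometric polynomials,
$$\|w\|_\infty\le Cm^{k-1/2}n^{-1/2}\log n+C(\tau_m(g)/m)^{1/2}\le Cm^{-1/2},$$
since $\mathcal M$ is bounded in $H^k$. The same bounds hold with $f$ in place of $g$. So $Jg$ and $J\hat f_m$ are uniformly within $Cm^{-1/2}$ of $Jf$. For large $m$, they take their values in a fixed compact convex subset of $]0,\infty[\times\mathbb R^{k-1}$. This proves the first assertions.

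*Bias.* Since $aS_m+S_ma-S_maS_m=a-(I-S_m)a(I-S_m)$, we have
$$\langle v,K_Vv\rangle=\int A_V[\hat f_m]p^2-W_m(V,g).$$
Lemma 1 with $f_1=\hat f_m$ then gives $E_g'\hat V_m=V(g)-W_m(V,g)-\Gamma$. Put $p_f=(f-\hat f_m)^{(k)}$, so that $|p_1|\le R+|p_f|$. Then
$$|\Gamma|\le C\int\{w^2+w|p|+w(p^2+p_f^2)\}\le Cm^{-1/2}(\Theta_f+\Theta_g),$$
which is the stated bound.

*Quadratic term.* The components of $J\hat f_m$ are bounded trigonometric polynomials of degree at most $m$. Hence the $j$th derivative of $A_V[\hat f_m]$ is bounded by $Cm^j$ for $j\le k$, and the operators $\partial^kaS_m$ and $\partial^kS_m$ have norms at most $Cm^k$. It follows that $\|K_Vv\|\le Cm^k\|p\|$. Using adjoints for the middle term of $K_V$, it also follows that $K_V$ has norm at most $Cm^{2k}$. Its rank is at most $Cm$, so $\|K_V\|_{HS}^2\le Cm^{4k+1}$. Now (2.5) bounds the variance by $C\{m^{-1/2}\epsilon(m)\Theta_g+\epsilon(m)^2\}$, as required.

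*Linear term.* The function $\phi_k'$ is affine in its argument $g^{(k)}$, and the $\phi_j'$ with $j<k$ are at most quadratic in it. Thus $\psi_V[\hat f_m]$ is a finite sum of products $\prod_iu_i^{(j_i)}$ with bounded coefficients. Here the $u_i$ are components of $J\hat f_m$, each $j_i\ge1$, and $\sum_ij_i\le k+1$. We apply Hölder's inequality and the Gagliardo–Nirenberg inequality (Nirenberg 1959),
$$\|u^{(j)}\|_{\mathbb L^{2(k+1)/j}}\le C\|u\|_\infty^{1-j/(k+1)}\|u\|_{H^{k+1}}^{j/(k+1)},\qquad1\le j\le k+1.$$
Since $\|\hat f_m\|_{H^{2k}}\ge c$, they give $\|\psi_V[\hat f_m]\|\le C\|\hat f_m\|_{H^{2k}}$. By (2.6),
$$\|\hat f_m\|_{H^{2k}}^2\le2\|S_mf\|_{H^{2k}}^2+C\kappa m^{4k+1}/n,$$
and the last bound of the lemma follows. ∎

### One-sided information bound

We prove Theorem 3(i). Let $\psi_T$ and $\psi_U$ denote $\psi_T[f]$ and $\psi_U[f]$, centred under $f$. Put $\psi_*=\psi_U-\lambda_*\psi_T$. Then
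$$E_f(\psi_*\psi_T)=(\lambda_0[f]-\lambda_*)C(f,T)\ge0,$$
with equality if $\lambda_*<\lambda_-$. Consequently $E_f\{\psi_*(\psi_U-\lambda_-\psi_T)\}=\sigma_-^2$.

Fix $t<t'<t''$. For small $\gamma>0$, approximate $-f(t'\psi_*/\sigma_-^2+\gamma\psi_T)$ in $\mathbb L^2$ by a smooth function $\zeta$ with integral zero. We can arrange that
$$\int\psi_T\zeta<0,\qquad\int(\psi_U-\lambda_-\psi_T)\zeta<-t,\qquad\Big(\int\zeta^2/f\Big)^{1/2}<t''/\sigma_-.$$

Let $f_n=f+\zeta/\sqrt n$. By Lemma 1, $T(f_n)=\rho-\eta_n$ with $\sqrt n\,\eta_n\to-\int\psi_T\zeta>0$. Add to $f_n$ a spike (4.7) which raises $T$ by $\eta_n$, at a point where $\Lambda[f]=\lambda_-$. If the spike is thin enough, the resulting $g_n\in\mathcal M$ satisfies $n\|g_n-f_n\|_\infty\to0$ and
$$\sqrt n(U(g_n)-U(f))\to\int(\psi_U-\lambda_-\psi_T)\zeta<-t.$$

By honesty, the event $\{L_n\ge U(f)-t/\sqrt n\}$ has $P_{g_n}$-probability at most $\alpha$ for large $n$. Its $P_{f_n}$-probability is therefore at most $\alpha+o(1)$. The path $f+y\zeta$ is locally asymptotically normal at $y=0$, with information $\int\zeta^2/f$. By the Neyman–Pearson lemma (see van der Vaart 1998, Chapter 15), the upper limit of the $P_f$-probability of this event is at most $\Phi(t''/\sigma_--z_\alpha)$. Letting $t''\downarrow t$ completes the proof. ∎
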